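# The Limits of Non-Euclidean Local Updates for Distributed Learning with a Shared Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Several distributed training methods let each machine take many steps of Adam or Muon and then average the resulting models. Such methods are known to be biased when the machines have different optima. We determine which local update rules converge when the machines share an optimum. In dimension at least three, a homogeneous descent rule converges on all realizable least-squares problems with one sample per machine if and only if it is a fixed linear preconditioner times a scalar. In particular, local steepest descent is safe only for Euclidean norms. Every other rule diverges exponentially on three machines, and has an instance on which no outer optimizer makes any progress. The failure also occurs on typical data. For local sign descent on $M$ Gaussian samples in dimension $d$, we compute the exact limiting error of the best step-size and momentum schedule. It stays bounded away from zero precisely when $2/\pi<M/d<\pi/2$.

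## 1 Introduction

Suppose that $M$ machines hold smooth convex objectives $F_m$ with weights $p_m>0$ summing to one, and want to solve

$$\min_{x\in\mathbb R^d}\Big(F(x):=\sum_{m\in[M]}p_mF_m(x)\Big).\tag{1}$$

In each of $R$ rounds, every machine takes $K$ local steps from a common point. A server averages the displacements and passes the result to an outer optimizer. Classical analyses take the local steps to be gradient steps. DiLoCo (Douillard et al., 2023) instead uses AdamW locally, and MuLoCo (Thérien et al., 2025) uses Muon. These optimizers are closely related to steepest descent in the $\ell_\infty$ and spectral norms (Bernstein and Newhouse, 2024).

Local Adam has guarantees when the machines have identical objectives (Cheng and Glasgow, 2025). When their optima differ, local adaptivity shifts the fixed point (Wang et al., 2021). Local Muon can then stall at a gradient norm of order $\zeta_\star$, where $\zeta_\star^2=\sum_mp_m\|\nabla F_m(x^\star)\|^2$ (Takezawa et al., 2025). These results leave open the case of different objectives with $\zeta_\star=0$. This is the case for over-parameterized models, and local gradient descent needs no drift correction there (Koloskova et al., 2020).

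For this case we know of only isolated examples. Karimireddy et al. (2019) showed that signSGD can be confined to a line. Beznosikov et al. (2023) showed that averaging Top-1 compressed gradients, with no local steps, diverges on three quadratics with a common minimizer. Other counterexamples use non-convex local losses (Chen et al., 2020) or non-smooth ones (Parshakova et al., 2026).

We obtain a full characterization using an idea of Patel et al. (2024). They observed that on rank-one quadratics with a shared optimum, any number of local gradient steps collapses to one step. They used this to show that local steps need not speed up gradient descent, and Patel et al. (2026) refined the construction. The same collapse makes a *nonlinear* local optimizer act as a *linear* map. The convergence question then becomes a question of projective geometry. We draw three conclusions.

**1. Only preconditioned gradient steps can be averaged.** Theorem 1 classifies all homogeneous descent rules, with no continuity assumption. For norms it says:

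> ***In dimension at least three, local steepest descent converges on every problem with a shared optimum if and only if the norm comes from an inner product. For any other norm, no outer optimizer can repair it.***

**2. Low heterogeneity does not rescue local Adam or local Muon.** They can diverge while every machine reduces its own loss, even if the Hessians differ by an arbitrarily small fraction of their norm (Theorem 2). A server that sees each local model separately still needs $\Omega(d)$ rounds on a problem that local gradient descent solves in one (Theorem 3).

**3. The failure has a sharp threshold on Gaussian data.** Theorem 4 gives the optimal limiting error of local sign descent for every $R$ and every ratio $M/d$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The all-ones vector is $\mathbf 1$, and $\Pi_E$ is the orthogonal projection onto $E$. Weights are equal unless stated otherwise.

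## 2 Setting and Preliminaries

| Reference | Local rule | Instance | Conclusion |
|---|---|---|---|
| Takezawa et al. (2025) | Muon | $\zeta_\star>0$ | error floor that vanishes with $\zeta_\star$ |
| Karimireddy et al. (2019) | sign | $\zeta_\star=0$ | stalls |
| Beznosikov et al. (2023) | Top-1, $K=1$ | $\zeta_\star=0$ | diverges |
| Theorem 1 | any direction map other than a rescaled preconditioner, any $K$ | $\zeta_\star=0$ | diverges; no outer optimizer converges |
| Theorems 2 and 3 | sign, Adam, Muon, any $K$ | $\zeta_\star=0$ | diverges; $\Omega(d)$ rounds for any server |
| Theorem 4 | sign, any $K$ | Gaussian, $\zeta_\star=0$ | exact optimal error |

*Table 1: Earlier and new negative results.*

The machines have a *shared optimum* if some $x^\star$ minimizes every $F_m$. Our hard instances lie in the class $\mathcal P_{\rm LS}$ of noiseless regression problems with one sample per machine:

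$$F_m(x)=\tfrac12\langle v_m,x-x^\star\rangle^2,\qquad v_m\neq0.$$

We call $\langle v_m,x-x^\star\rangle$ the *residual* of machine $m$.

**Assumption 1 (Direction map).** The map $\phi:\mathbb R^d\to\mathbb R^d$ satisfies $\phi(tg)=t\phi(g)$ for all $t\in\mathbb R$. For some $\gamma\in(0,1]$ and all $g\ne0$,
$$\langle g,\phi(g)\rangle\ge\gamma\|g\|\,\|\phi(g)\|>0 .$$

Starting from $x_0=0$, *local $\phi$-descent* performs

$$x^m_{r,0}=x_{r-1},\qquad x^m_{r,k+1}=x^m_{r,k}-\eta\,\phi\big(\nabla F_m(x^m_{r,k})\big),$$
$$\Delta_r=\sum_mp_m(x^m_{r,K}-x_{r-1}),\qquad x_r=x_{r-1}+\beta\Delta_r.\tag{2}$$

We also allow two extensions. With *inner momentum*, $\phi$ is applied to a linear combination of all gradients the machine has computed so far, with coefficients common to all machines. A *linear outer optimizer* sets $x_r=x_{r-1}+\sum_{j\le r}\beta_{r,j}\Delta_j$. Heavy-ball and Nesterov momentum have this form with $\beta_{r,j}\ge0$.

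**Remark 1 (Examples).** Steepest descent for a norm $N$ with dual $N_*$ uses a subgradient $\phi(g)$ of $\frac12N_*^2$ at $g$, with ties broken consistently along each line. Thus $\langle g,\phi(g)\rangle=N_*(g)^2$ and $N(\phi(g))=N_*(g)$, so Assumption 1 holds. The $\ell_\infty$ norm gives *sign descent*, $\phi(g)=\|g\|_1\operatorname{sign}(g)$. A homogeneous compressor with $\|\phi(g)-g\|^2\le(1-\delta)\|g\|^2$ also satisfies the assumption, with $\gamma=\sqrt\delta$.

The following lemma extends the collapse of Patel et al. (2024) to all such maps.

**Lemma 1 (Collapse).** Take an instance of $\mathcal P_{\rm LS}$ with $\langle v_m,\phi(v_m)\rangle=1$ for all $m$, and let $A=\sum_mp_m\phi(v_m)v_m^\top$. Then
$$\Delta_r=-cA(x_{r-1}-x^\star),\qquad c=1-(1-\eta)^K .$$
With inner momentum, $\Delta_r=-A\sum_{j<r}c_{r,j}(x_j-x^\star)$, where the scalars $c_{r,j}$ depend only on the local schedule.

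For gradient steps, $A$ is the Hessian of $F$. In general it need not even be symmetric. This leads to our question:

> ***For which maps $\phi$ does a shared optimum guarantee convergence?***

## 3 Only Preconditioned Gradient Steps Survive Averaging

We begin with an example that has the same symmetry as that of Beznosikov et al. (2023). Let

$$v_1=(3,-1,-1),\qquad v_2=(-1,3,-1),\qquad v_3=(-1,-1,3).\tag{3}$$

If $x-x^\star=\rho\mathbf 1$, every residual equals $\rho$. A machine that fits its sample by sign steps moves by $-\frac\rho5\operatorname{sign}(v_m)$. The average of these moves is $+\frac{\rho}{15}\mathbf 1$. So every machine reaches zero loss, while the averaged model moves directly away from $x^\star$.

Call $\phi$ a *rescaled preconditioner* if $\phi(g)=s(g)Pg$ for a fixed matrix $P$ and positive scalars $s(g)$. These are the only maps without such an example.

**Theorem 1 (Dichotomy).** Let $d\ge3$ and let $\phi$ satisfy Assumption 1.

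**(a)** If $\phi$ is a rescaled preconditioner, then for every instance of $\mathcal P_{\rm LS}$ and every $K$ there are $\eta,\beta>0$ for which $F(x_R)\to0$ geometrically.

If $\phi$ is not a rescaled preconditioner, then both of the following hold.

**(b)** There is an instance of $\mathcal P_{\rm LS}$ with three machines on which $F(x_R)$ grows exponentially in $R$, for every $K\ge1$ and all $\eta,\beta>0$. The one exception is $\eta=2$ with $K$ even, where $x_R$ never moves.

**(c)** There are two instances of $\mathcal P_{\rm LS}$, with at most $d+1$ weighted machines and strongly convex $F$, that defeat every server observing only $\Delta_1,\Delta_2,\dots$. After any number of rounds, its output satisfies $\mathbb E F(\hat x)\ge F(0)>0$ on one of them. The server may be randomized, and may adaptively choose the broadcast points, $K$, $\eta$ and the inner momentum.

The main step is a rigidity statement, proved in Appendix B.

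**Proposition 1 (Rigidity).** Let $d\ge3$ and let $\phi$ satisfy Assumption 1. If
$$\det\big(\langle v_m,\phi(v_n)\rangle\big)_{m,n\in[3]}\ge0\quad\text{for all }v_1,v_2,v_3,$$
then $\phi$ is a rescaled preconditioner.

In three dimensions, the hypothesis says that $\phi$ never reverses the orientation of a triple. We show that this forces $\phi$ to be continuous and bijective on directions, and then to send planes to planes. A related rigidity of orientations appears in Goaoc et al. (2018). Here we must also handle jumps and flat regions, since sign maps have both.

**Remark 2 (Normalized steps).** Suppose the local step is $-\eta\phi(g)/\nu(g)$ for a norm $\nu$. If $\phi$ is not a rescaled preconditioner, then $F(x_R)\to\infty$ on an instance with at most three weighted machines, once $\|x^\star\|$ is large compared with $\eta K$ (Appendix B.4).

**Remark 3 (Compression without error feedback).** A rescaled preconditioner outputs every direction. So every deterministic compressor from Remark 1 that omits some direction falls under (b) and (c). This includes Top-$k$ for all $k<d$, and every such quantizer with finitely many output directions. If a homogeneous compressor is drawn afresh at each step, the expected iterates on $\mathcal P_{\rm LS}$ follow (2) for the mean map. By Jensen's inequality, (b) for that map implies (b) for the expected loss.

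### 3.1 The Special Role of Euclidean Norms

**Corollary 1.** Let $d\ge3$ and let $\phi$ be steepest descent for a norm $N$. If $N$ comes from an inner product, then (2) with $\beta=1$ and small $\eta$ satisfies $F(x_R)\to F(x^\star)$ on every smooth convex problem with a shared optimum, for every $K$. For every other norm, conclusions (b) and (c) hold.

The positive half is standard. The negative half covers every $\ell_p$ norm with $p\ne2$, however close $p$ is to $2$. It is in the tradition of Kakutani's (1939) characterization of inner-product spaces by their projections.

**Remark 4 (Three machines are needed).** For steepest descent on two machines normalized as in Lemma 1, we have $|\langle v_m,\phi(v_n)\rangle|\le1$. Hence $A$ has no eigenvalue with negative real part. The two-objective construction of Patel et al. (2024) therefore cannot show this instability.

## 4 Divergence of Local Adam and Local Muon under Low Heterogeneity

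Adam's step length depends nonlinearly on its history, so Lemma 1 does not apply to it. Its direction still collapses.

**Assumption 2 (Sign-type optimizer).** If the gradients received so far are $y_1v,\dots,y_tv$, the next step is $-\sigma\operatorname{sign}(v)$. The scalar $\sigma$ depends only on $y_1,\dots,y_t$ and $\|v\|_1$.

This holds for sign descent, signSGD, Lion, AdaGrad, RMSProp and Adam, with no weight decay and with stabilizer $\epsilon=0$. It holds for all momentum parameters and step-size schedules, whether the state is kept or reset between rounds. Muon with exact orthogonalization satisfies the matrix version, in which $\operatorname{sign}(v)$ is the polar factor and $\|v\|_1$ is the nuclear norm. The two versions agree on diagonal matrices.

Let $H=\max_m\|\nabla^2F_m\|$ and $\tau=\max_{m,n}\|\nabla^2F_m-\nabla^2F_n\|$. Patel et al. (2024) identified $\tau\ll H$ with small $\zeta_\star$ as the favorable regime for local gradient steps. Sign-type optimizers can fail there.

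**Theorem 2.** For every $L>0$ there is an instance of $\mathcal P_{\rm LS}$ with $M=6$, $d=4$ and $\tau/H\le14/L$ such that the following holds. Use any sign-type optimizer, and any linear outer optimizer with $\beta_{r,j}\ge0$. Suppose the local run in round $r$ multiplies each machine's own loss by $(1-c_r)^2$, where $c_r\in[0,1]$. Then
$$F(x_R)\ \ge\ F(0)\prod_{r=1}^R\Big(1+\frac{\beta_{r,r}\,c_r}{3(5+L)}\Big)^2 .$$

The bound grows faster as the local optimization improves. Appendix C.1 also treats approximate orthogonalization and Adam with $\epsilon>0$.

Convergence does return when the heterogeneity is small compared with the strong convexity.

**Proposition 2.** Let $\phi$ be steepest descent for any norm $N$, and suppose the machines share an optimum. With respect to $N$, let $F$ be $H$-smooth and $\mu$-strongly convex, and let each $\nabla F_m-\nabla F$ be $\mu/4$-Lipschitz. For $\eta=2/(3H)$ and $\beta=1$,
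$$F(x_R)-F(x^\star)\le\Big(1-\frac{\mu}{4H}\Big)^{KR}\big(F(0)-F(x^\star)\big).$$

The objective in example (3) is strongly convex, so $1/4$ cannot be replaced by an arbitrarily large constant.

### 4.1 A Lower Bound for Every Server

Medians, votes and model-merging rules use more than the average of the local models. The next bound covers all of them.

**Theorem 3.** For each $d\ge2$ there is a distribution over instances of $\mathcal P_{\rm LS}$ with the following properties.

1. Local gradient descent with fixed $\eta,\beta$ returns $x^\star$ in one round.
2. Suppose the machines use a sign-type optimizer. Any server that broadcasts one point per round, even if it sees every local iterate, has
$$\mathbb E F(\hat x)\ge\Big(1-\frac{R}{d-1}\Big)F(0).$$

For Muon on $q\times q$ matrices, the same holds with $q(q+1)/2-1$ in place of $d-1$.

The instance uses features with a common sign pattern, as in Karimireddy et al. (2019). This leaves the server with products by a matrix but not by its transpose. Dereziński et al. (2026) study that obstruction for linear systems.

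## 5 A Sharp Threshold for Gaussian Data

We now draw $a_1,\dots,a_M,x^\star$ independently from $\mathcal N(0,I_d)$ and set $v_m=a_m/\|a_m\|_1$. The machines run sign descent. With $\eta=1$, this also describes any sign-type optimizer run until it fits its sample exactly.

Let $\mathcal E_R(M,d)$ be the infimum of $\mathbb EF(x_R)/\mathbb EF(0)$ over all $K$, all inner momentum schedules and all linear outer optimizers. The coefficients may have either sign. They may depend on $M,d,R$, but not on the data.

**Theorem 4.** Fix $R$, and let $d\to\infty$ with $M/d\to\alpha\in(0,\infty)$. Then
$$\mathcal E_R(M,d)\ \longrightarrow\ \Bigg[\sum_{k=0}^R\Big(\frac2\pi\Big)^k\,\frac{(1+\alpha+\dots+\alpha^k)^2}{\alpha^k}\Bigg]^{-1}.\tag{4}$$
This limit is bounded away from zero, uniformly in $R$, if and only if
$$2/\pi<\alpha<\pi/2 .$$
Within that range, fix any $K$, $\eta\in(0,2)$ and $b>0$, and run (2) with $\beta=bM$. Then $\lim_{d\to\infty}\mathbb EF(x_R)/\mathbb EF(0)$ grows exponentially in $R$.

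The scaling $\beta=bM$ is the natural one, because $\|A\|$ is of order $1/M$.

**Remark 5 (Comparison with gradient steps).** The constant $2/\pi$ is the squared correlation between a Gaussian and its sign. For gradient steps on unit-length features, the same proof gives (4) with $1$ in place of $2/\pi$. That expression tends to zero for every $\alpha$. At $\alpha=1$ it is of order $R^{-3}$, while for sign descent (4) never falls below $(1-2/\pi)^3/(1+2/\pi)\approx0.029$.

The proof optimizes a residual polynomial, as in the average-case analysis of Pedregosa and Scieur (2020). It uses a path expansion in the style of Feldheim and Sodin (2010). Akemann et al. (2021) found a corresponding transition in the spectrum of a product of correlated Gaussian matrices.

## 6 Discussion

Local gradient steps can be averaged because they all decrease the same convex function, the distance to the shared optimum. Theorem 1 shows that no other homogeneous rule has a substitute for this property, apart from a fixed preconditioner. A convergence proof for uncorrected local Adam or Muon must therefore assume more than a shared optimum.

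Our results have limits. They assume exact local gradients and no weight decay. They do not apply to methods that also exchange gradients or control variates, such as that of Takezawa et al. (2025). Theorem 1(a) concerns $\mathcal P_{\rm LS}$ only, although Corollary 1 covers all smooth convex problems. Theorem 4 takes $d\to\infty$ before $R\to\infty$. Finding its analogue for Muon, or for many samples per machine, remains open.

## A Missing Details from Section 2

### A.1 Proof of Lemma 1

Let $h_m=\langle v_m,\phi(v_m)\rangle$. At a point with residual $y$, the gradient is $yv_m$. The step is therefore $-\eta y\phi(v_m)$, and the new residual is $(1-\eta h_m)y$. Summing $K$ steps gives

$$x^m_{r,K}-x_{r-1}=-\frac{1-(1-\eta h_m)^K}{h_m}\,\phi(v_m)\,\langle v_m,x_{r-1}-x^\star\rangle .\tag{5}$$

Setting $h_m=1$ and averaging proves the first claim.

With momentum, a step is $-\eta\bar y\,\phi(v_m)$, where $\bar y$ is a linear combination of the machine's past residuals. The step lowers the residual by $\eta\bar y$. By induction, each $\bar y$ is a linear combination of the numbers $\langle v_m,x_j-x^\star\rangle$, $j<r$, with coefficients determined by the schedule. Summing over steps and machines proves the second claim. ∎

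## B Missing Details from Section 3

We use two classical theorems.

- **Kakutani (1941).** A set-valued map from a closed ball of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.
- **Fundamental theorem of projective geometry** (Artin, 1957). For $d\ge3$, a bijection of $\mathbb{RP}^{d-1}$ that maps lines onto lines is induced by an invertible linear map.

### B.1 Proof of Proposition 1

It suffices to find a matrix $P$ with $\phi(v)\in\mathbb RPv$ for all $v$. Indeed, $\langle v,Pv\rangle$ then never vanishes on the sphere, so it has constant sign. After possibly negating $P$, the scalar factor is positive.

Steps 1–4 assume $d=3$. Let $\mathbb S$ be the unit sphere and $\hat\phi=\phi/\|\phi\|$.

**Step 1: filling in the jumps.** For $v\in\mathbb S$, let $C(v)$ be the convex hull of all limits of $\hat\phi(v_n)$ with $v_n\to v$. Constant sequences are allowed. Every $w\in C(v)$ satisfies $\langle v,w\rangle\ge\gamma$ and $\|w\|\le1$. By Carathéodory's theorem, $C$ has closed graph. Define
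$$\Gamma=\{(v,w/\|w\|):v\in\mathbb S,\ w\in C(v)\}.$$
Pairs in $\Gamma$ satisfy

$$\langle v,w\rangle\ge\gamma,\qquad \det(v_1,v_2,v_3)\det(w_1,w_2,w_3)\ge0 .\tag{6}$$

For $w_i=\hat\phi(v_i)$, the second inequality is the hypothesis. It extends to limits by continuity, and to convex combinations by multilinearity.

**Step 2: every unit vector is a second coordinate of $\Gamma$.** Fix $z\in\mathbb S$. Extend $C$ by $C(tv)=tC(v)$ for $t\ge0$. For $w\in C(v)$ we have $\|v-\gamma w\|^2\le(1-\gamma^2)\|v\|^2$. Hence $v\mapsto v-\gamma C(v)+\gamma z$ maps the ball of radius $2/\gamma$ into itself. At a fixed point, $z\in C(v)$. Thus $v\ne0$ and $(v/\|v\|,z)\in\Gamma$.

**Step 3: $\Gamma$ is the graph of a bijection.** Suppose $(v_0,w_1),(v_0,w_2)\in\Gamma$ with $w_1\ne w_2$. By (6), $w_1$ and $w_2$ are linearly independent and their span is not $v_0^\perp$. Therefore
$$\Sigma=\{z\in\mathbb S:\ z\perp v_0,\ \det(w_1,w_2,z)>0\}$$
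is an open half of a great circle.

Fix $z\in\Sigma$. Let $w'$ be the unit vector along $z-t(w_1+w_2)$, with $t>0$ small enough that $|\langle w',v_0\rangle|<\gamma$. By Step 2 there is $v'$ with $(v',w')\in\Gamma$. By (6), $v'\ne\pm v_0$. Expanding the determinants gives
$$\det(w_1,w',z)<0<\det(w_2,w',z).$$
These strict inequalities persist for all $\tilde z$ near $z$. Take any $(v,\tilde z)\in\Gamma$ with $\tilde z\in\Sigma$ in this neighborhood. Apply (6) to $(v_0,w_i),(v',w'),(v,\tilde z)$ for both $i=1$ and $i=2$. This forces $\det(v_0,v',v)=0$. Also $v\ne\pm v_0$, because $\tilde z\perp v_0$. Hence
$$\operatorname{span}(v_0,v)=\operatorname{span}(v_0,v').$$

So for $(v,z)\in\Gamma$ with $z\in\Sigma$, the plane $\operatorname{span}(v_0,v)$ depends only on $z$ and is locally constant. Since $\Sigma$ is connected, it is a single plane $n^\perp$, where $n$ is a unit vector orthogonal to $v_0$. One of $\pm n$ lies in the closure of $\Sigma$. As $z$ tends to that point, $\langle v,z\rangle\to0$. This contradicts (6).

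Thus each $v$ has exactly one partner $w$. The argument used only (6) and the existence of partners. Both are symmetric in the two coordinates, so each $w$ also has exactly one partner $v$.

**Step 4: planes map onto planes.** By Step 3, $\hat\phi$ has a unique limit at each point and is bijective. So it is an odd homeomorphism of $\mathbb S$. Suppose a dependent triple had independent images. A small perturbation could give the triple a determinant of either sign while preserving the sign for the images. This contradicts (6). The same reasoning applies to $\hat\phi^{-1}$. Hence $\hat\phi$ induces a bijection of $\mathbb{RP}^2$ that maps lines onto lines, and the fundamental theorem supplies $P$.

**Step 5: higher dimensions.** For each three-dimensional subspace $E$, the map $\Pi_E\phi|_E$ satisfies the hypotheses on $E$. Thus $\Pi_E\phi(v)=s_E(v)P_Ev$ for $v\in E$.

Fix a two-dimensional subspace $D$. For $E\supset D$, the linear maps $\Pi_DP_E|_D$ are invertible, and each sends $v$ to a positive multiple of $\Pi_D\phi(v)$. A linear map for which every vector is an eigenvector is a scalar, so these maps are proportional. After rescaling each $P_E$, all the $s_E$ restrict to one function $s_D$ on $D$.

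Given $e\in\mathbb R^d$, choose $E$ containing $D$ and $e$. Then $\langle e,\phi(v)\rangle/s_D(v)=\langle e,P_Ev\rangle$ is linear in $v\in D$. So $\phi/s_D$ is an injective linear map on $D$.

It follows that $\phi$ induces an injection of $\mathbb{RP}^{d-1}$ that maps lines onto lines. Its image contains the line through any two image points, so it is a projective subspace. It is the whole space, because no $v\ne0$ is orthogonal to $\phi(v)$. The fundamental theorem again supplies $P$. ∎

### B.2 Proof of Theorem 1

**(a)** Take $\eta\le\min_m1/h_m$ and write $z=x_{r-1}-x^\star$. By (5), $\Delta_r=-PQz$, where $Q=\sum_m\omega_mv_mv_m^\top$ and all $\omega_m>0$. The form $V(z)=z^\top Qz$ is within constant factors of $F$. Let $\kappa_0=\min_{\|g\|=1}\langle g,Pg\rangle>0$. Then
$$V(z-\beta PQz)\le V(z)-\big(2\beta\kappa_0-\beta^2\|Q\|\|P\|^2\big)\|Qz\|^2 .$$
Moreover, $\|Qz\|^2$ is at least $V(z)$ times the smallest positive eigenvalue of $Q$. So $V$ contracts for small $\beta$.

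**(b)** Proposition 1 gives $v_1,v_2,v_3$ such that $G=(\langle v_m,\phi(v_n)\rangle)_{m,n}$ has negative determinant. These vectors are independent. Rescale them so that $G_{mm}=1$. By Lemma 1, the vector $y_r\in\mathbb R^3$ of residuals satisfies
$$y_r=\big(I-\tfrac{\beta c}{3}G\big)y_{r-1},\qquad F(x_r)=\tfrac16\|y_r\|^2 .$$
Since $\det G<0$, there is a real eigenvalue $\lambda_-<0$. Since $\operatorname{tr}G=3$, there is an eigenvalue $\lambda_+$ with positive real part. Choose $x^\star$ so that $y_0$ pairs nontrivially with a left eigenvector for each.

If $c>0$, then $|1-\beta c\lambda_-/3|>1$. If $c<0$, then $|1-\beta c\lambda_+/3|>1$. In both cases $\|y_r\|$ grows exponentially. Finally, $c=0$ only when $\eta=2$ and $K$ is even.

**(c)** Extend $v_1,v_2,v_3$ to a basis $v_1,\dots,v_d$, normalized as in Lemma 1. Set
$$A_\varepsilon=\sum_{m\le3}\phi(v_m)v_m^\top+\varepsilon\sum_{m>3}\phi(v_m)v_m^\top .$$
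For a small fixed $t>0$, we have $\det(tI+A_0)=t^{d-3}\det(tI+G)<0$. The inequality persists for small $\varepsilon>0$, so $A_\varepsilon$ has an eigenvalue $-\lambda<0$.

If $A_\varepsilon$ is invertible, add one machine with weight $\lambda$. Its feature $v$ satisfies $A_\varepsilon^\top v=-\lambda v$ and $\langle v,\phi(v)\rangle=1$. Then
$$\det\big(A_\varepsilon+\lambda\phi(v)v^\top\big)=\det(A_\varepsilon)\big(1+\lambda v^\top A_\varepsilon^{-1}\phi(v)\big)=0 .$$
In either case, after normalizing the weights, the matrix $A$ of Lemma 1 is singular and the features span $\mathbb R^d$.

Take $u\neq0$ with $Au=0$, and let $F^\pm$ be the objectives with $x^\star=\pm u$. By Lemma 1, $\Delta_r=-A\sum_jc_{r,j}x_j$ for both. So for each random seed, the server sees the same transcript and returns the same $\hat x$. The parallelogram law gives $F^+(\hat x)+F^-(\hat x)\ge F^+(0)+F^-(0)$. Taking expectations finishes the proof. ∎

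### B.3 Proof of Corollary 1

Suppose $N$ comes from an inner product. Change coordinates so that $\phi(g)=g$. For convex $H$-smooth $F_m$ and $\eta\le1/H$, a local step from $x$ lowers $\|x-x^\star\|^2$ by at least $2\eta(F_m(x)-F_m(x^\star))\ge0$. Keeping the first step of the round and averaging gives
$$\|x_r-x^\star\|^2\le\|x_{r-1}-x^\star\|^2-2\eta\big(F(x_{r-1})-F(x^\star)\big).$$
So the suboptimalities are summable.

For the other half, it suffices to show that $N$ is Euclidean whenever $\phi(v)=s(v)Pv$. Put $q(v)=\langle v,Pv\rangle$. Then $\phi(v)=N_*(v)^2Pv/q(v)$. This is a continuous selection of subgradients, so $N_*$ is differentiable away from $0$, with
$$\nabla\log N_*(v)=Pv/q(v).$$
The Jacobian $P/q-Pv\,\nabla q^\top/q^2$ of this smooth gradient field is symmetric. Given $a,b$, choose $v\ne0$ with $\nabla q(v)$ orthogonal to both, which is possible since $d\ge3$. Symmetry gives $a^\top Pb=b^\top Pa$. Hence $P$ is symmetric, $\nabla\log N_*=\frac12\nabla\log q$, and $N_*^2$ is a multiple of $q$. ∎

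### B.4 Proof of Remark 2

Let $Gy=\lambda_-y$, with $G$ as in B.2. After changing the signs of some $v_m$, we may assume $y\ge0$. Discard machines with $y_m=0$, and give the others weights $p_m=y_m\nu(v_m)/Z$, where $Z$ normalizes.

Suppose the residual vector is $\rho y$, with $\rho y_m>\eta K/\nu(v_m)$ for each remaining $m$. Then no residual changes sign during the round, so machine $m$ moves by $-\eta K\phi(v_m)/\nu(v_m)$. The next residual vector is $(\rho+\beta\eta K|\lambda_-|/Z)\,y$. Induction finishes the proof. ∎

## C Missing Details from Section 4

### C.1 Proof of Theorem 2

Use the six features $(v_i,\pm L)$, with $v_i$ from (3), and take $x^\star=-\rho_0(\mathbf 1,0)$ for any $\rho_0>0$. Then $H=11+L^2$. Up to sign, any two features are within distance $2\sqrt{11}$. Hence $\tau\le4\sqrt{11H}$ and $\tau/H\le14/L$. All features have $\ell_1$ norm $5+L$, and their sign vectors average to $(-\frac13\mathbf 1,0)$.

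We show by induction that $x_r-x^\star=\rho_r(\mathbf 1,0)$ with $\rho_r>0$. If this holds before round $r$, then all machines have had equal residuals at every broadcast point. By Assumption 2, their whole residual histories agree.

Let $\delta_r$ be their common decrease in residual during round $r$. A machine with feature $v$ moves by $-\delta_r\operatorname{sign}(v)/(5+L)$, so
$$\Delta_r=\frac{\delta_r}{3(5+L)}(\mathbf 1,0).$$
The hypothesis says $|\rho_{r-1}-\delta_r|=(1-c_r)\rho_{r-1}$. Thus $\delta_r\ge c_r\rho_{r-1}\ge0$, and
$$\rho_r=\rho_{r-1}+\sum_{j\le r}\frac{\beta_{r,j}\delta_j}{3(5+L)}\ge\Big(1+\frac{\beta_{r,r}c_r}{3(5+L)}\Big)\rho_{r-1}.$$
Since $F(x_r)=\rho_r^2/2$, the theorem follows. ∎

**Practical variants.** On example (3), suppose machine $i$ steps by $-\sigma(ae_i-\sum_{j\ne i}e_j)$ with $0<a<2$. This lowers its residual by $\sigma(3a+2)$. By symmetry, the average of the three steps is $\frac{\sigma(2-a)}3\mathbf 1$.

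Approximate Muon acts on the singular values of the normalized momentum, so it has a fixed $a$. If the output singular values are positive and differ by a factor less than two, the proof applies with $(2-a)/(9a+6)$ in place of $1/(3(5+L))$.

Bias-corrected Adam with $\epsilon>0$ has $a=3(s+\epsilon)/(3s+\epsilon)$, where $s^2$ is a weighted mean of past squared residuals. While all residuals are at least $\epsilon$, we have $\sigma>0$ and $a\le3/2$. Suppose each step has $\ell_\infty$ norm at most $\bar\eta$, and $\rho_0\ge\epsilon+5K\bar\eta$. By induction the residuals stay at least $\epsilon$, and the global loss increases in every round with $\beta_{r,r}>0$.

### C.2 Proof of Proposition 2

Let $g=\nabla F_m(x)$. The shared optimum and strong convexity give
$$N_*(g-\nabla F(x))\le\tfrac\mu4N(x-x^\star)\le\tfrac14N_*(\nabla F(x)).$$
Hence $N_*(g)\ge\frac34N_*(\nabla F(x))$ and $\langle\nabla F(x),\phi(g)\rangle\ge\frac23N_*(g)^2$. By smoothness, each local step lowers the *global* objective by at least
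$$\frac{2}{9H}N_*(g)^2\ge\frac1{8H}N_*(\nabla F(x))^2\ge\frac{\mu}{4H}\big(F(x)-F(x^\star)\big).$$
Iterate $K$ times, and use convexity of $F$ at each averaging step. ∎

### C.3 Proof of Theorem 3

Let $Z=\mathbf 1^\perp$ and $n=d-1$. Draw a uniformly random orthonormal basis $w_1,\dots,w_n$ of $Z$, and an independent uniform unit vector $x^\star\in Z$. The $2n$ machines have features $2\cdot\mathbf 1\pm w_i$. Then
$$F(x)=2\langle\mathbf 1,x\rangle^2+\frac1{2n}\|\Pi_Zx-x^\star\|^2 .$$
Each feature has squared length $4d+1$. By (5), gradient steps with $\eta=1/(4d+1)$ and $\beta=n(4d+1)$ give $x_1=x^\star$.

Each feature has sign vector $\mathbf 1$ and $\ell_1$ norm $2d$. By Assumption 2, all local iterates are therefore determined by the broadcast points and the residuals at them. Define the isometry $W:Z\to\mathbb R^n$ by $Wz=(\langle w_i,z\rangle)_i$. Reveal $b=Wx^\star$ to the server, and note that $b$ is independent of $W$. Each round then amounts to one product $Wz_r$.

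Fix the server's randomness. We may assume that $R\le n$ and that $z_1,\dots,z_R$ are orthonormal. By induction and rotational invariance, conditionally on the transcript, $W$ is a uniform isometry from the complement of the queries to the complement of the answers. This has two consequences.

First, the answers form a uniform orthonormal frame independent of $b$. So
$$\mathbb E\sum_r\langle z_r,x^\star\rangle^2=\mathbb E\sum_r\langle Wz_r,b\rangle^2=R/n .$$
Second, the part of $x^\star=W^\top b$ orthogonal to the queries has conditional mean zero. Hence $\mathbb E\|\Pi_Z\hat x-x^\star\|^2\ge1-R/n$, which is the claim.

For Muon, replace $\mathbf 1$ by $I$ and $Z$ by the traceless symmetric matrices. Each $2I\pm w_i$ is positive definite, so it has polar factor $I$ and nuclear norm $2q$. Its squared length is $4q+1$, and the rest is unchanged. ∎

## D Missing Details from Section 5

### D.1 Proof of Theorem 4

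Put $\theta=\sqrt{2/\pi}=\mathbb E|a_{mi}|$. Let $X$ and $S$ be the $M\times d$ matrices with entries $a_{mi}/\sqrt d$ and $\operatorname{sign}(a_{mi})/\sqrt d$. Let $D=\operatorname{diag}(\|a_m\|_1/(\theta d))$. Then $\theta MA=S^\top D^{-1}X$.

**Step 1: reduction to polynomials.** By Lemma 1, every allowed schedule gives
$$x_R-x^\star=-p(\theta MA)\,x^\star$$
for a deterministic polynomial $p$ with degree at most $R$ and $p(0)=1$. Every such polynomial is attainable. Indeed, take $\eta=1$ and run (2) for $R-1$ rounds. The polynomials describing $\Delta_1,\dots,\Delta_R$ then have degrees $1,\dots,R$ and no constant term, and the last outer step can combine them freely. Averaging over $x^\star$ gives

$$\frac{\mathbb EF(x_R)}{\mathbb EF(0)}=\frac{\mathbb E\|D^{-1}X\,p(S^\top D^{-1}X)\|_F^2}{\mathbb E\|D^{-1}X\|_F^2}.\tag{7}$$

Write $Y\approx Y'$ if $\mathbb E\|Y-Y'\|_F^2=o(d)$. By standard sub-Gaussian bounds, outside an event of probability $e^{-\Omega(\sqrt d)}$ we have $\|X\|,\|S\|=O(1)$ and $\|D-I\|\le d^{-1/4}$. All fixed moments of the matrices below are polynomially bounded in $d$. For $D^{-1}$, this follows from $\|a_m\|_1\ge\|a_m\|$ and the negative moments of the chi distribution.

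By Cauchy–Schwarz, the exceptional event is negligible. So multiplication by $X$ or $S^\top$ preserves $\approx$. For fixed $p$, the ratio (7) therefore equals
$$\frac1M\,\mathbb E\|p(XS^\top)X\|_F^2+o(1).$$

**Step 2: orthogonal path sums.** Consider the complete bipartite graph between coordinates and machines. Give a walk that starts at a coordinate a weight, by multiplying the $X$-entries of its odd-numbered edges and the $S$-entries of its even-numbered edges. Let the $(u,i)$ entry of $W_n$ be the total weight of the self-avoiding walks of length $n$ from coordinate $i$ to vertex $u$. Thus $W_0=I$ and $W_1=X$. Set $W_{-1}=0$.

Entries on different edges are independent and centered. So two self-avoiding walks with the same start have uncorrelated weights unless they coincide. Each weight has second moment $d^{-n}$. Counting walks gives

$$\frac1M\,\mathbb E\operatorname{tr}\big(W_{2j+1}^\top W_{2k+1}\big)\longrightarrow\alpha^k\,\mathbb 1\{j=k\}.\tag{8}$$

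**Step 3: a recurrence.** We claim that

$$XW_{2k}\approx W_{2k+1}+\theta W_{2k-1},\qquad S^\top W_{2k+1}\approx W_{2k+2}+\theta\alpha W_{2k}.\tag{9}$$

Each left side appends one step to a self-avoiding walk of some length $n$. There are three cases.

- *The step reaches a new vertex.* These terms sum to $W_{n+1}$.
- *The step reaches an earlier vertex along a new edge.* There are $O(d^{n+1})$ such walks, and each weight has second moment $d^{-(n+1)}$. Each is correlated only with the $O(1)$ walks that have the same edge set. Their total has expected squared Frobenius norm $O(1)$.
- *The step retraces the last edge $e$.* That edge contributes $X_eS_e=\theta/d+(|a_e|-\theta)/d$. The centered part gives $O(d^{n+1})$ terms of second moment $O(d^{-(n+1)})$, uncorrelated within each matrix entry. Their total again has expected squared Frobenius norm $O(1)$. The constant part gives $W_{n-1}$ times $\theta/d$ times the number of choices of $e$. That number is $d-O(1)$ for even $n$ and $M-O(1)$ for odd $n$.

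This proves (9). Combining its two relations,
$$XS^\top W_{2k+1}\approx W_{2k+3}+\theta(1+\alpha)W_{2k+1}+\theta^2\alpha W_{2k-1}.$$
Define monic polynomials by $q_{-1}=0$, $q_0=1$ and

$$q_{k+1}(z)=\big(z-\theta(1+\alpha)\big)q_k(z)-\theta^2\alpha\,q_{k-1}(z).\tag{10}$$

By induction, $q_k(XS^\top)X\approx W_{2k+1}$.

**Step 4: optimizing.** Write $p=\sum_{k\le R}b_kq_k$. The ratio (7) is a quadratic form in $(b_k)$. By (8), it converges to the positive definite form $\sum_k\alpha^kb_k^2$. Hence its minimum under the constraint $\sum_kb_kq_k(0)=1$ also converges. By Cauchy–Schwarz, the limit is
$$\Big[\sum_{k\le R}q_k(0)^2\alpha^{-k}\Big]^{-1}.$$
At $z=0$, the characteristic roots of (10) are $-\theta$ and $-\theta\alpha$. Thus $q_k(0)=(-\theta)^k(1+\alpha+\dots+\alpha^k)$, which proves (4).

The $k$-th summand in (4) lies between $\xi^k$ and $(k+1)^2\xi^k$, where $\xi=\theta^2\max\{\alpha,1/\alpha\}$. So the series converges exactly when $\xi<1$, that is, when $2/\pi<\alpha<\pi/2$.

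**Step 5: exponential growth.** In this range, both characteristic roots have modulus less than $\sqrt\alpha$ at $z=0$. By continuity, the same holds at $z=-\varepsilon$ for some $\varepsilon>0$. Hence $C:=\sum_{k\ge0}q_k(-\varepsilon)^2\alpha^{-k}$ is finite. Cauchy–Schwarz gives
$$\sum_k\alpha^kb_k^2\ge p(-\varepsilon)^2/C\quad\text{for every }p.$$
For (2) with $\beta=bM$ and $\eta\in(0,2)$, we have $p(z)=(1-bcz/\theta)^R$ with $c>0$. The limiting error ratio is therefore at least $(1+bc\varepsilon/\theta)^{2R}/C$. ∎
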